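# On the MIR rank of mixed integer knapsack cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fukasawa and Goycoolea found that, on benchmark instances, mixed integer rounding (MIR) cuts give nearly all of the bound improvement available from single rows. We ask whether the remainder can be recovered by rounding repeatedly, that is, whether every knapsack cut has finite MIR rank. For rational rows with at most two non-binary integer variables, it does. With three, the answer is negative, and failure is typical. Consider tableau rows with one free integer variable, $p-1$ non-negative integer variables and one non-negative continuous variable. For $p\ge3$, almost every such row has facets of infinite MIR rank. The rank stays infinite even if each cut may use the integrality of $p-1$ integer combinations of the variables, and $p-1$ is best possible. The proof shows that almost every such row has facets that project onto copies of any prescribed $p$-dimensional empty lattice simplex. We also show that, for $p\ge2$ and any fixed number of MIR rounds, almost every such row has objectives for which these rounds close an arbitrarily small part of the gap.

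## 1 Introduction

Let $p\ge1$ and $q\ge0$, and consider one constraint together with possibly infinite bounds:

$$P=\{(x,y)\in\mathbb R^p\times\mathbb R^q: ax+gy\le b,\ l\le (x,y)\le u\}.$$

Then $K=\{(x,y)\in P: x\in\mathbb Z^p\}$ is a *mixed integer knapsack set*, and its valid inequalities are *knapsack cuts*. For a closed convex set $C\subseteq\mathbb R^p\times\mathbb R^q$, define

$$L_k(C)=\bigcap_{W\in\mathbb Z^{k\times p}}\overline{\mathrm{conv}}\,\{(x,y)\in C: Wx\in\mathbb Z^k\}.$$

This is the $k$-dimensional lattice closure of Dash, Günlük and Morán [10]. It satisfies every cut that uses the integrality of only $k$ integer combinations of $x$, including $k$-branch split cuts and intersection cuts read from $k$ tableau rows. For rational polyhedra, $L_1$ is the split closure, which equals the MIR closure [10, 18], and $L_p(P)=\mathrm{conv}(K)$.

Write $L_k^r$ for $r$ applications of $L_k$. The *$k$-rank* of a knapsack cut is the least $r$ for which it is valid for $L_k^r(P)$, or infinity if there is none. The *MIR rank* is the 1-rank. Infinite $k$-rank implies infinite MIR rank.

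Fukasawa and Goycoolea [13] separated knapsack cuts exactly and compared them with MIR cuts derived from the same rows. In the 2007 version of their study, MIR cuts gave on average 95% of the observed improvement. Several further families of knapsack cuts, such as the two-step and $n$-step MIR inequalities [8, 14], were found by rounding more than once. This suggests a question that we have not seen raised: does repeated rounding of a single row eventually produce all of its knapsack cuts?

It does when all variables are integer [20] and when all integer variables are binary [18]. For systems of several rows, Cook, Kannan and Schrijver [7] gave an example of infinite split rank, later extended to stronger disjunctions [9, 10, 16]. Finite rank was characterized for two-row cuts by Dey and Louveaux [12], for intersection cuts by Basu, Cornuéjols and Margot [3], and in general by Del Pia [11]. Recent work bounds the split rank of pure integer polyhedra in fixed dimension by a polynomial [5]. All examples of infinite rank known to us use several specially chosen rows.

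We show that one row suffices and that it need not be specially chosen. For $(a,f)\in\mathbb R^{p-1}\times\mathbb R$, let

$$P(a,f)=\Big\{(x,s)\in\mathbb R^p\times\mathbb R:\ \sum_{j<p}a_jx_j+x_p-s\le f,\ \ x_1,\dots,x_{p-1},s\ge0\Big\},$$

and let $K(a,f)$ consist of its points with $x\in\mathbb Z^p$. After a slack is added, this is a tableau row with basic variable $x_p$.

For $p\ge3$ and all $(a,f)$ in an open set of full measure, $\mathrm{conv}(K(a,f))$ has facets of infinite $(p-1)$-rank (Theorem 7). The same holds with probability tending to one for random non-negative knapsacks with large integer data and one continuous variable (Corollary 8). In contrast, rational rows with at most two non-binary integer variables have finite MIR rank (Theorem 10). Table 1 compares these results with earlier ones.

| Paper | Rows | Integer variables | Cuts that do not suffice | Instances |
|---|---|---|---|---|
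| Cook et al. [7] | Several | 2 | Split | One example |
| Li and Richard [16] | Several | $p\ge3$ | 2-branch split | One family |
| Dash and Günlük [9] | Several | $p\ge2$ | $(p-1)$-branch split | One family |
| Dash et al. [10] | Several | $p\ge2$ | $L_{p-1}$ | One family |
| This paper | One | $p\ge3$ | $L_{p-1}$ | Almost all $P(a,f)$ |

Table 1: Mixed integer sets of infinite rank

Section 2 constructs the obstruction and gives a small example. Section 3 locates it in almost every row. Section 4 studies the gap closed by a fixed number of rounds, Section 5 treats two non-binary variables, and Section 6 contains final remarks.

## 2 Constructing a knapsack cut of infinite rank

A *lattice simplex* is a $p$-dimensional simplex $Q\subseteq\mathbb R^p$ with integer vertices $v_0,\dots,v_p$. We denote its barycentric coordinates by $\lambda_0,\dots,\lambda_p$ and its centroid by $\bar v$. A *copy* of $Q$ is its image under a unimodular affine map. We use two properties, both of which pass to copies.

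- $Q$ is *$\varepsilon$-blocking* if, for every $d\ne0$, some point of $\mathbb Z^p+\mathbb Rd$ has all barycentric coordinates at least $\varepsilon>0$.
- $Q$ is *two-sided* if its vertices can be partitioned into non-empty sets $V_+$ and $V_-$ so that every integer point of $Q$ lies in $\mathrm{conv}(V_+)$ or in $\mathrm{conv}(V_-)$.

Every *empty* simplex, meaning one whose only integer points are its vertices, is two-sided. The first property will force infinite rank. The second will allow $Q$ to arise from a single row.

### 2.1 Points that survive a round

The following is a form of the argument of Cook, Kannan and Schrijver [7]; see also [10].

**Proposition 1** *Let $p\ge2$ and let $Q$ be $\varepsilon$-blocking. Suppose that a closed convex set $C$ contains points $z_i=(v_i,y_i)$, $i=0,\dots,p$, and the point $\bar z+(0,\eta)$, where $\bar z$ is the average of the $z_i$. Then $L_{p-1}^r(C)$ contains the $z_i$ and $\bar z+(0,\varepsilon^r\eta)$ for every $r$.*

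**Proof:** By induction it suffices to treat $r=1$. The $z_i$ survive because their $x$-parts are integer. Fix $W\in\mathbb Z^{(p-1)\times p}$ and $d\neq0$ with $Wd=0$. Choose $x'=\sum\mu_iv_i\in\mathbb Z^p+\mathbb Rd$ with $\sum\mu_i=1$ and all $\mu_i\ge\varepsilon$. Then $Wx'$ is integer. The convex combination

$$z'=(p+1)\varepsilon\,\big(\bar z+(0,\eta)\big)+\sum_i(\mu_i-\varepsilon)z_i$$

lies in $C$ and has $x$-part $x'$. Hence the convex hull associated with $W$ contains

$$\frac{z'}{p+1}+\sum_i\frac{1-\mu_i}{p+1}\,z_i=\bar z+(0,\varepsilon\eta).$$

This point does not depend on $W$. ■

### 2.2 A simplex in every dimension

Let $p\ge3$. Write $\theta=x_1+x_2+x_3$ and $\sigma=x_4+\dots+x_p$, and define

$$\begin{aligned}
\ell_0&=3-\theta, &\ell_1&=4x_1+x_2-2x_3-3\sigma,\\
\ell_2&=4x_2+x_3-2x_1-3\sigma,\qquad &\ell_3&=4x_3+x_1-2x_2-3\sigma,\\
\ell_j&=\theta+3x_j\quad(4\le j\le p).
\end{aligned}$$

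These functions satisfy

$$\tfrac13(\ell_1+\ell_2+\ell_3)+\sum_{j\ge4}\ell_j=(p-2)\,\theta. \tag{1}$$

**Proposition 2** *The set $Q_p=\{x:\ell_0(x),\dots,\ell_p(x)\ge0\}$ is a two-sided lattice simplex, and it is $\varepsilon$-blocking for $\varepsilon=1/(18(p-2))$.*

**Proof:** Consider the points

$$\begin{aligned}
v_0&=0, & v_1&=(p-1,\,1,\,3-p,-1,\dots,-1),\\
v_2&=(3-p,\,p-1,\,1,-1,\dots,-1),\quad & v_3&=(1,\,3-p,\,p-1,-1,\dots,-1),
\end{aligned}$$

and $v_j=(1,1,1,-1,\dots,-1)+(p-2)e_j$ for $j\ge4$. Substitution gives $\ell_i(v_j)=0$ for $i\ne j$. The value $\ell_i(v_i)$ is $3$ for $i=0$, is $9(p-2)$ for $i=1,2,3$, and is $3(p-2)$ for $i\ge4$. So $Q_p$ is the simplex with these vertices, and $\lambda_i=\ell_i/\ell_i(v_i)$.

Let $x\in Q_p$ be integer, and suppose that $\theta\in\{1,2\}$. Every $\ell_i$ with $i\ge1$ is congruent to $\theta$ modulo 3, and is therefore at least $\theta$. Moreover, $\ell_1-\ell_2=9x_1-3\theta\ne0$, and by cyclic symmetry $\ell_1,\ell_2,\ell_3$ are distinct. Their sum is thus at least $3\theta+9$, so the left side of (1) is at least $(p-2)\theta+3$. This is impossible. Hence $\theta\in\{0,3\}$, and $Q_p$ is two-sided with $V_-=\{v_0\}$.

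Now let $d\ne0$. It suffices to find a point of $\mathbb Z^p+\mathbb Rd$ at which every $\ell_i$ is at least $1/2$. The linear forms $\ell_1,\dots,\ell_p$ are independent, so we may scale $d$ to have $\max_{i\ge1}|\ell_i(d)|=\ell_h(d)=1$ for some $h\ge1$.

Suppose first that $|\theta(d)|\ge1/3$. At $w=e_1+e_2+e_3$ we have $\ell_0=0$ and $\ell_i=3$ for $i\ge1$. One of the points $w\pm\frac32d$ is then as required.

Otherwise, take $w=e_2+e_3$, $e_3+e_1$ or $e_1+e_2$ if $h=1$, $2$ or $3$ respectively, and $w=e_1+e_2-e_h$ if $h\ge4$. In each case $\ell_0(w)=1$, $\ell_h(w)=-1$, and all other $\ell_i(w)$ are at least 2. The point $w+\frac32d$ is as required. ■

The tetrahedron $Q_3$ has vertices $0$, $(2,1,0)$, $(0,2,1)$, $(1,0,2)$ and one further integer point, $(1,1,1)$. It appears in the classification of Blanco and Santos [6]. The fifth point is needed, since empty tetrahedra have lattice width one [21].

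### 2.3 A small example

**Theorem 3** *Let $K=\{(x,s)\in\mathbb Z^3_+\times\mathbb R_+: 5x_1+13x_2+58x_3-s\le118\}$. The inequality*

$$3x_1+8x_2+36x_3-s\le72 \tag{2}$$

*defines a facet of $\mathrm{conv}(K)$ and has infinite 2-rank. In particular, it has infinite MIR rank.*

**Proof:** Let $\alpha=3x_1+8x_2+36x_3$ and $\beta=2x_1+5x_2+22x_3$, so that the row reads $\alpha+\beta-s\le118$. If $\beta\ge46$, then (2) follows. If $\beta\le45$, then $x_3\le2$ and $3x_1+8x_2\le\frac85(45-22x_3)$. For $x_3=0,1,2$, integrality bounds $3x_1+8x_2$ by $72$, $36$ and $0$ respectively. Thus $\alpha\le72$, and (2) is valid.

The points $(1,0,2;3)$, $(0,9,0;0)$, $(0,0,2;0)$ and $(12,0,1;0)$ lie in $K$ and are tight for (2). Their $x$-parts are the images of the vertices of $Q_3$ under the unimodular map

$$w\mapsto(1+w_1-3w_2+5w_3,\ \ 4w_1+w_2-2w_3,\ \ 2-w_1).$$

So (2) defines a facet. The average of the four points is $(\frac{13}4,\frac94,\frac54;\frac34)$, and it remains in the linear relaxation when $s$ is lowered to $0$. By Propositions 1 and 2, a point violating (2) by $\frac34\cdot18^{-r}$ survives $r$ rounds of $L_2$. ■

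## 3 Finding the construction in almost every row

Let $p\ge2$. For an invertible affine map $\Phi=(\xi_1,\dots,\xi_{p-1},\rho)$ of $\mathbb R^p$, define

$$P(\Phi)=\{(x,s):\ \xi_1(x),\dots,\xi_{p-1}(x)\ge0,\ \ s\ge0,\ \ s\ge\rho(x)\},$$

and let $K(\Phi)$ consist of its points with $x\in\mathbb Z^p$. Then $P(a,f)=P(\Phi_{a,f})$, where

$$\Phi_{a,f}=(x_1,\dots,x_{p-1},\rho_{a,f}),\qquad \rho_{a,f}(x)=\sum_{j<p}a_jx_j+x_p-f.$$

Suppose that $D$ is a positive diagonal matrix and $\gamma$ is a unimodular affine map. Then

$$(x,s)\mapsto(\gamma x,\ s/D_{pp})\quad\text{maps } P(D\Phi\gamma)\text{ onto }P(\Phi). \tag{3}$$

This change of variables preserves integrality and commutes with every $L_k$. Our plan is to describe an open set of maps $\Phi$ with a desired property, and then to move almost every row into that set by (3).

We write $\tau^+=\max\{\tau,0\}$ and $\tau^-=\max\{-\tau,0\}$. For irrational data, a facet means a face of codimension one.

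### 3.1 Turning a simplex into a facet

Say that $\Phi$ *carries* a lattice simplex $Q$ if there is an affine function $h$ such that:

1. $s\ge h(x)$ is valid for $K(\Phi)$ and defines the facet $\{(x,h(x)):x\in Q\}$ of its convex hull;
2. the point $(\bar v,\rho(\bar v)^+)$, which then lies in $P(\Phi)$, violates this inequality.

If $D\Phi\gamma$ carries $Q$, then $\Phi$ carries $\gamma Q$.

**Proposition 4** *For every two-sided lattice simplex $Q$ there is a non-empty bounded open set $\mathcal U_Q$ of invertible affine maps, all of which carry $Q$ and satisfy $\rho>0$ on $V_+$.*

**Proof:** Number the vertices so that $v_0\in V_-$ and $v_p\in V_+$. The map

$$\Phi_0=(\lambda_1,\dots,\lambda_{p-1},\ \lambda_p-\lambda_0)$$

is invertible. Let $\mathcal U_Q$ consist of the maps in a small open ball around $\Phi_0$ for which every $\xi_j(v_i)$ is positive, $\rho>0$ on $V_+$, and $\rho<0$ on $V_-$. This set is open. It is non-empty because $\Phi_0$ satisfies the sign conditions weakly, and the values of an affine map at the vertices can be chosen freely.

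For $\Phi\in\mathcal U_Q$, define

$$h_+=\sum_i\rho(v_i)^+\lambda_i,\qquad h_-=\sum_i\rho(v_i)^-\lambda_i.$$

Then $\rho=h_+-h_-$, and so

$$\rho(x)^+=h_+(x)-\min\{h_+(x),h_-(x)\}. \tag{4}$$

The set $\hat Q=\{x:\xi_1,\dots,\xi_{p-1},h_+,h_-\ge0\}$ contains $Q$. As $\Phi\to\Phi_0$, its defining functions tend to $\lambda_1,\dots,\lambda_p,\lambda_0$, so $\hat Q$ is a simplex whose vertices tend to those of $Q$. If the ball is small enough, $\hat Q$ and $Q$ therefore have the same integer points.

Observe that $h_-$ vanishes on $\mathrm{conv}(V_+)$ and $h_+$ vanishes on $\mathrm{conv}(V_-)$. Consequently, every integer $x$ with all $\xi_j(x)\ge0$ satisfies $\min\{h_+(x),h_-(x)\}\le0$, with equality exactly when $x\in Q$.

The least feasible value of $s$ at such an $x$ is $\rho(x)^+$. By (4), the inequality $s\ge h_+(x)$ is valid for $K(\Phi)$, and it is tight exactly at the points $(x,h_+(x))$ with $x\in Q\cap\mathbb Z^p$. This proves condition 1. Both $h_+(\bar v)$ and $h_-(\bar v)$ are positive, so (4) also gives condition 2. ■

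### 3.2 Changing coordinates

We need one result from homogeneous dynamics. Methods of this kind were applied to random knapsack data by Marklof [17], in the study of Frobenius numbers.

Let $\mathcal A$ be the group of affine maps of $\mathbb R^p$ with determinant one, and let $\Gamma$ be the subgroup with integer coefficients. Let $\mu$ be the invariant probability measure on $\mathcal A/\Gamma$, and let

$$g_t=\mathrm{diag}\big(e^{-t/(p-1)},\dots,e^{-t/(p-1)},e^t\big).$$

Kleinbock [15, Proposition 2.4 with Lemmas 4.1 and 4.2] proves the following, up to the order of the coordinates. If $V\subseteq\mathbb R^p$ and $E\subseteq\mathcal A/\Gamma$ are bounded and measurable, and $\mu(\partial E)=0$, then

$$\liminf_{t\to\infty}\ \mathrm{vol}\{(a,f)\in V: g_t\Phi_{a,f}\Gamma\in E\}\ \ge\ \mathrm{vol}(V)\,\mu(E). \tag{5}$$

**Proposition 5** *Let $\mathcal U$ be a non-empty open set of invertible affine maps. There is $c>0$ such that, for almost every $(a,f)$, there are arbitrarily large $t$ and unimodular affine maps $\gamma$ with $c\,g_t\Phi_{a,f}\gamma\in\mathcal U$.*

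**Proof:** Choose $c>0$ and a unimodular $\gamma_0$ so that $U=\mathcal A\cap c^{-1}\mathcal U\gamma_0^{-1}$ is non-empty. The image of $U$ in $\mathcal A/\Gamma$ is open, so it contains a ball $E$ with positive measure and null boundary.

Fix an integer $T$, and let $V$ be the set of $(a,f)\in[-T,T]^p$ such that $g_t\Phi_{a,f}\Gamma\notin E$ for all $t\ge T$. Taking $E$ open makes $V$ closed. The left side of (5) is zero, so $V$ is null. Outside the union of these sets over $T$, there are arbitrarily large $t$ and maps $\gamma'\in\Gamma$ with $g_t\Phi_{a,f}\gamma'\in U$. Take $\gamma=\gamma'\gamma_0$. ■

For fixed $t$ and $\gamma$, the condition $c\,g_t\Phi_{a,f}\gamma\in\mathcal U$ is open in $(a,f)$. This is what allows us to draw conclusions about rational rows.

### 3.3 The facets of a typical row

**Theorem 6** *Let $p\ge2$ and let $Q\subseteq\mathbb R^p$ be a two-sided lattice simplex, for instance an empty one. For almost every $(a,f)$, the map $\Phi_{a,f}$ carries infinitely many copies of $Q$. These copies can be chosen so that each is carried throughout some neighborhood of $(a,f)$.*

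**Proof:** Apply Proposition 5 to $\mathcal U_Q$. For each resulting pair $(t,\gamma)$, the copy $\gamma Q$ is carried at $(a,f)$ and at all nearby rows. Since $\mathcal U_Q$ is bounded, for $v\in V_+$ we have

$$0<\rho_{a,f}(\gamma v)\le c'e^{-t},$$

where $c'$ does not depend on $t$. As $t$ is unbounded, infinitely many points $\gamma v$ occur, and hence infinitely many copies. ■

**Theorem 7** *Let $p\ge3$ and $N\ge1$. There is an open set $G\subseteq\mathbb R^p$, whose complement has measure zero, such that for every $(a,f)\in G$ the set $\mathrm{conv}(K(a,f))$ has at least $N$ bounded facets of infinite $(p-1)$-rank. Each remains a facet of infinite $(p-1)$-rank after adding any variable bounds that its vertices satisfy strictly.*

**Proof:** Let $G$ be the set of rows having a neighborhood throughout which $N$ fixed copies of $Q_p$ are carried. It is open, and it has full measure by Proposition 2 and Theorem 6.

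Consider one of these copies, with its inequality $s\ge h(x)$, and put $\eta=h(\bar v)-\rho_{a,f}(\bar v)^+>0$. The relaxation contains the points $(v_i,h(v_i))$ and $(\bar v,h(\bar v)-\eta)$. By Propositions 1 and 2, the set $L_{p-1}^r(P(a,f))$ contains a point that violates the inequality by

$$\eta\,\big(18(p-2)\big)^{-r}.$$

For the last claim, note that $0\le\rho_{a,f}(\bar v)^+\le h(\bar v)$, and that $h(v_i)=0$ for $v_i\in V_-$. So all the points used above satisfy the added bounds. The hull is still full-dimensional, because $s$ can be increased slightly at a vertex of the facet. ■

Since $G$ is open and has full measure, the fraction of the rows $(a,f)\in\{0,\frac1A,\dots,\frac{A-1}A\}^p$ that lie in $G$ tends to one as $A\to\infty$. The free variable can also be dispensed with.

**Corollary 8** *Fix $p\ge3$. Draw $a_1,\dots,a_p$ uniformly from $\{1,\dots,A\}$ and $b$ uniformly from $\{1,\dots,B\}$, all independently. As $A\to\infty$ and $B/A\to\infty$, the probability that*

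$$\mathrm{conv}\{(x,s)\in\mathbb Z^p_+\times\mathbb R_+: ax-s\le b\}$$

*has a facet of infinite $(p-1)$-rank tends to one.*

**Proof:** Let $m=\lfloor b/a_p\rfloor$. Divide the row by $a_p$, rescale $s$, and shift $x_p$ by $m$. We obtain $K(\alpha,\varphi)$ with the extra bound $x_p\ge-m$, where $\alpha_j=a_j/a_p$ and $\varphi=b/a_p-m$.

Given $a$, the residue of $b$ modulo $a_p$ is within total variation distance $A/B$ of uniform. Hence $(\alpha,\varphi)$ converges in distribution to an absolutely continuous law $\nu$. Also, $m\to\infty$ in probability.

Let $G_R$ be the open set of rows near which some fixed copy of $Q_p$ contained in $[-R,R]^p$ is carried. By Theorem 6, $\nu(G_R)\to1$ as $R\to\infty$. Since $G_R$ is open, the probability that $(\alpha,\varphi)\in G_R$ and $m>R$ has lower limit at least $\nu(G_R)$. On this event the proof of Theorem 7 applies. ■

## 4 Benchmarking a fixed number of rounds

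For a linear objective, let $z_{LP}$, $z_r$ and $z_K$ be its infima over $P$, $L_1^r(P)$ and $K$. The ratio

$$\frac{z_r-z_{LP}}{z_K-z_{LP}}$$

is the analogue, for one row and $r$ exact rounds, of the measure MIR-REL in [13]. It is known that one round of split cuts can be arbitrarily weak on suitably constructed instances [2, 4]. The same is true of any fixed number of rounds on almost every row.

**Theorem 9** *Let $p\ge2$, $r\ge1$ and $\varepsilon>0$. For all $(a,f)$ in an open set of full measure, there is a linear objective on $P(a,f)$ with $-\infty<z_{LP}<z_K<\infty$ for which the ratio above is less than $\varepsilon$.*

**Proof:** By (3) and Proposition 5, it suffices to find a non-empty open set of maps $\Phi$ for which $P(\Phi)$ has such an objective. Let

$$\Psi(x,s)=(\xi_1,\dots,\xi_{p-1},\ s,\ s-\rho)$$

be the vector of slacks. It maps $P(\Phi)$ bijectively onto $\mathbb R^{p+1}_+$. We minimize the sum of the slacks, whose constant term does not affect the ratio. Then $z_{LP}=0$, and the least value at a given feasible $x$ is $\|\Phi(x)\|_1$.

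Choose an invertible linear map $\Phi_0$ whose first $p-1$ components vanish on a vector $e$ with rationally independent coordinates. Scale it so that $\|\Phi_0(x)\|_1>1$ for all non-zero integer $x$. Define

$$O(\delta,\delta')=\{w\in\mathbb R^p:\ \delta<w_j<\delta'/2\ \ (j<p),\ \ |w_p|<\delta'/2\}.$$

We claim that, for each $\delta'>0$, there are $\delta\in(0,\delta'/2)$ and a compact set $X$ with two properties: $\Phi_0(X)\subseteq O(\delta,\delta')$, and for every $\pi\in\mathbb Z^p$ some $x\in X$ has $\pi x\in\mathbb Z$.

A closed ball inside $\Phi_0^{-1}(O(0,\delta'))$ contains such a point for all but finitely many $\pi$. For each remaining $\pi\neq0$ we have $\pi e\ne0$. So there is an $x$ with $\pi x=0$ at which the first $p-1$ components of $\Phi_0$ equal one. A small positive multiple of this $x$ is mapped into $O(0,\delta')$. Let $X$ consist of the ball and these finitely many points. Compactness gives $\delta$, proving the claim.

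Put $\delta_r=\varepsilon/(p+2)$. For $i=r-1,\dots,0$, obtain $\delta_i$ and $X_i$ from the claim with $\delta'=\delta_{i+1}$. Consider the maps $\Phi$ near $\Phi_0$ with $\xi_1(0)<0$. They form a non-empty open set. If the neighborhood is small enough, they satisfy $\Phi(X_i)\subseteq O(\delta_i,\delta_{i+1})$ for all $i$, and $\|\Phi(x)\|_1>1$ for all non-zero integer $x$. The origin is infeasible, so $z_K\ge1$.

Let $C_i=\{z:\Psi(z)\ge\delta_i\mathbf 1\}$. Given $\pi$, choose $x\in X_i$ with $\pi x\in\mathbb Z$, and let $z=(x,\rho(x)^++\delta_i)$. Then

$$\delta_i\mathbf 1\le\Psi(z)\le\delta_{i+1}\mathbf 1.$$

Every ray from $z$ in a recession direction of $P(\Phi)$ stays in $C_i$ and has arbitrarily distant points with $\pi x\in\mathbb Z$. These rays cover $C_{i+1}$. Hence $C_{i+1}\subseteq L_1(C_i)$. Since $C_0\subseteq P(\Phi)$, we obtain $C_r\subseteq L_1^r(P(\Phi))$, and so $z_r\le(p+1)\delta_r<\varepsilon$. ■

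## 5 Rows with two general integer variables

We now show that three non-binary integer variables are necessary for infinite rank. Explicit descriptions of the hull are known for knapsack sets with two integer variables and one continuous variable [1]. Here we allow any number of binary and continuous variables, with arbitrary bounds.

We use the criterion of Del Pia [11]. Let $P$ be a rational polyhedron, and consider an inequality valid for its mixed integer hull. Project onto the integer variables the face of the hull on which the inequality is tight. The inequality has finite split rank if and only if the following holds for every face $M$ of this projection, including the projection itself: if $M$ contains the projection of a violating point of $P$, then the relative interior of $M$ lies in an open split $\{k<\pi x<k+1\}$, with $\pi$ and $k$ integer.

**Theorem 10** *Let $K$ be a non-empty mixed integer knapsack set with rational data, in which all but at most two of the integer variables are binary. Then $L_1^r(P)=\mathrm{conv}(K)$ for some finite $r$.*

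**Proof:** Since $\mathrm{conv}(K)$ is a rational polyhedron, it suffices to treat one valid rational inequality $cx+hy\le\delta$. On the projection of $P$, define

$$F(x)=\max\{cx+hy-\delta:(x,y)\in P\}.$$

The maximum is finite at the integer points, and hence everywhere on the projection. Because there is only one row,

$$F(x)=cx-\delta+\phi(ax) \tag{6}$$

for a concave function $\phi$ of one variable. In particular, $F$ is concave.

Let $M$ be a face as in the criterion, with $F>0$ somewhere on $M$. Then $M$ is an integral polyhedron, $F\ge0$ on $M$, and $F=0$ at its integer points. By concavity $F>0$ on the relative interior of $M$, which therefore contains no integer point.

If some binary variable $x_j$ is not constant on $M$, the split $0<x_j<1$ serves. Otherwise $M$ lies in the space of at most two variables, and it is not a single point. If $M$ has dimension one, it is a primitive segment, and its relative interior lies in an open split. If $M$ has dimension two and an integer recession direction $d$, then $M+\mathbb Rd$ has no interior integer point, so again a split serves. If $M$ is a polygon, then it lies in a closed split or is a copy of $\mathrm{conv}\{(0,0),(2,0),(0,2)\}$ [19].

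It remains to exclude this triangle. On each edge, $F$ is concave and vanishes at both ends and at the midpoint, so it vanishes on the whole edge. Some edge joins a vertex minimizing $ax$ to a vertex maximizing $ax$. Applying (6) on that edge shows that $\phi$ is affine on the entire range of $ax$ over $M$. Then $F$ is affine on $M$, and hence zero, a contradiction. ■

By Theorem 9, the number of rounds in Theorem 10 has no uniform bound, even with two integer variables and one continuous variable.

## 6 Final remarks

Repeated rounding does not generate all knapsack cuts. For the rows $P(a,f)$ with $p\ge3$, it almost never does, and neither does any finite derivation from disjunctions on fewer than $p$ integer forms. Theorem 6 gives a reason: the facets of a typical row include every empty lattice simplex of the appropriate dimension.

None of this conflicts with the computations in [13]. The objectives in Theorem 9 depend on the row. The violation guaranteed in Theorem 7 decreases geometrically with the number of rounds. Our lower bounds also concern cuts derived from one row and its bounds, and the other rows of a problem may help.

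We have no rate of convergence in Corollary 8, and the facets of Theorem 7 may have large vertices. It would be useful to know how often infinite rank occurs when the integer variables have small ranges, and whether it can occur when they all take values in $\{0,1,2\}$.
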